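# THE COST OF ANSWERING EARLY: WHEN PRIVILEGED DISTILLATION INTERNALIZES REASONING AND WHEN IT COLLAPSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A teacher that knows the answer can skip the reasoning. A student distilled from it may learn to compute the answer directly, or may only learn to stop and guess. Recent theory obtains the second outcome on a $K$-step lookup task by forbidding the student's readout from seeing the full input. We remove this restriction. The optimal student is then perfectly accurate, and the question becomes how long training takes to find it.

We answer this question for noisy gradient training of arbitrary readout networks. If the teacher is privileged with probability $\rho$, the best possible on-policy training time is $(1-\rho)^{-(2+o(1))K}$, up to polynomial factors. It is polynomial exactly when $\rho=O(\log K/K)$. Relabeling teacher-generated prefixes has the same population optimum, yet takes polynomial time. Keeping the original labels on those same prefixes takes time $K^{\Omega(K)}$.

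The lower bounds follow from an inequality showing that answer supervision cannot teach a long stretch of computation unless some of it falls inside that stretch. The upper bounds follow from a landscape theorem: answer supervision at every depth removes all spurious stationary points of a deep lookup network. As a consequence, warming up the privilege rate shortens reasoning from $K$ steps to a constant in polynomial time, while accuracy stays high throughout.

## 1 INTRODUCTION

In on-policy self-distillation, a model is supervised by a copy of itself that has seen the answer (Zhao et al., 2026). The resulting student often reasons less, sometimes at no cost and sometimes with a loss of accuracy (Kaur et al., 2026).

*Beyond Answer Quality* (Anonymous, 2027), which we call BAQ, explains the loss by separating **prediction**, the quality of an answer, from **execution**, the completion of the steps before it. In its lookup task, a student inherits the privileged teacher's tendency to stop. It completes the computation with probability $(1-\rho)^{K-1}$ and otherwise guesses.

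The guessing is built into that model, because the readout sees only the current lookup. Yet the prompt determines the answer. A sufficiently expressive student could answer early and be right, and the privileged teacher supplies exactly the labels for doing so. For such a student, the population optimum shows no harm at all. Shorter reasoning is then *internalization*, which is the outcome one hopes for.

We ask what decides between internalization and collapse when the student can represent both. An early answer given one step from the end is easy to learn. Once it is learned, so is an early answer two steps from the end. Privileged labels therefore provide a curriculum that runs backward from the answer. But the same labels teach the student to stop before it reaches the beginning of that curriculum. We prove that the abundant supervision at shallow depths cannot replace it. Our contributions are as follows.

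1. **Collapse without a restricted readout.** For every readout network, we bound what early answers can achieve in terms of a visit clock. On-policy accuracy falls to chance and stays there for exponentially many updates (Theorem 1).
2. **Privileged labels can internalize the whole computation.** With comparable answer supervision at all depths, every approximate stationary point of a deep lookup network answers accurately at every depth (Theorem 2).
3. **A sharp comparison of protocols.** We determine the exponential rate of the optimal on-policy training time. We separate protocols with identical optima, and protocols with identical prefixes. For every fixed protocol, we determine the logarithm of the training time up to a factor of order $\log K$ (Theorem 3).

## 2 RELATED WORK

### 2.1 Privileged Information and On-Policy Distillation

The task, the four protocols, the gate dynamics and the idea of a visit clock come from BAQ. Its clock governs the convergence of one terminal parameter. Ours constrains every noisy gradient learner.

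Other analyses of privileged teachers concern information that the student cannot observe (Swamy et al., 2022; Cai et al., 2024). Here the prompt determines the answer, and the obstruction is computational. Sriraman et al. (2026) prove an exponential advantage for on-policy distillation from noisy experts. Our separation goes in the opposite direction, with teachers that are always correct.

Empirically, Lee et al. (2026) find that conditioning on the answer makes models state it early. A recent preprint interprets thinking collapse as automatisation (arXiv:2612.17319). It also reports collapse without an earlier end-of-thinking token, so explicit early answering is only one possible mechanism.

### 2.2 Intermediate Supervision and Gradient Learning

Intermediate supervision can make hard compositional problems learnable (Wies et al., 2023; Kim & Suzuki, 2025), and removing reasoning steps gradually can internalize them (Deng et al., 2024).

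The closest learning result is by Wang et al. (2025). They prove a statistical-query lower bound for composing input permutations interleaved with hidden ones. They also show that a transformer learns this task from a supplied curriculum or mixture of difficulties. In our problem the student's own stopping rule determines the curriculum. We therefore need a lower bound that tolerates some easy data and is sharp in how often that data appears. Our positive result holds from every initialization.

The lower bound uses the correlation method of Blum et al. (1994), the comparison with an uninformative gradient process of Abbe & Sandon (2020), and the symmetry principle of Abbe & Boix-Adserà (2022). The gap length in Theorem 3 is analogous to leap complexity (Abbe et al., 2023).

Learning backward from well-chosen starting states is an established idea in control (Kakade & Langford, 2002; Bagnell et al., 2003; Florensa et al., 2017). Our network is a differentiable interpreter. Such models can have many spurious optima when trained on inputs and outputs alone (Gaunt et al., 2016).

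## 3 PROBLEM SETUP

**The task.** A prompt $X=(S_0,F_1,\dots,F_K)$ contains a uniform state in $[M]$ and $K$ uniform permutations of $[M]$, all independent. We assume $M\ge3$ and write $u=1/M$. An order $\pi\in\mathfrak S_K$, fixed across tasks, defines

$$S_j=F_{\pi(j)}(S_{j-1}),\qquad Y=S_K.$$

**What the student can do.** As in BAQ, a frozen executor performs the lookups. At position $j\in[K]$ it has retrieved $S_j$. If $j<K$, a gate continues with probability $c_j$. Otherwise the student samples an answer from a *head* $p(\cdot\mid X,j,S_j)$. The head sees the entire prompt and may be any function. Put

$$v_j=\prod_{i<j}c_i,\qquad A_j=\mathbb E\,p(Y\mid X,j,S_j),\qquad A_{\rm free}=\sum_{j=1}^K(v_j-v_{j+1})A_j,$$

with $v_{K+1}=0$. Completion has probability $v_K$.

**What distillation transfers.** The unprivileged teacher continues to position $K$ and answers $Y$. The privileged teacher, selected with probability $\rho$ once per trajectory, answers $Y$ at any position.

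Token-summed forward KL splits into a gate loss and the answer loss

$$\mathbb E\sum_{j\in\mathcal J}-\log p(Y\mid X,j,S_j).$$

Here $\mathcal J$ is the set of collected positions whose label is an answer. It is independent of the task. The four protocols of BAQ give the following weights $w_j=\Pr(j\in\mathcal J)$.

| Protocol | Prefixes | Labeling teacher | $w_1$ | $w_j$, $1<j<K$ | $w_K$ |
|---|---|---|---|---|---|
| ON | student | drawn independently | $\rho$ | $\rho v_j$ | $v_K$ |
| RELABEL | teacher | drawn independently | $\rho$ | $\rho(1-\rho)$ | $1-\rho$ |
| RETAIN | teacher | the collecting teacher | $\rho$ | $0$ | $1-\rho$ |
| PROCESS | student | unprivileged before $K$ | $0$ | $0$ | $v_K$ |

ON and RELABEL have the same population optimum: $c_j=1-\rho$ and $A_j=1$ at every position.

**Training the gates.** We take $K^{-2}\le\rho\le1/2$ and start from $c_j=1-K^{-2}$, so initial completion is at least $1-1/K$. Under ON, the gates follow the update (4.2) of BAQ, with step size $0<\eta\le1$:

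$$\operatorname{logit}c_j(n+1)=\operatorname{logit}c_j(n)+\eta\,v_j(n)\,[1-\rho-c_j(n)].\tag{3.1}$$

**Training the head.** At update $n$, a *learner* chooses a vector-valued function $\psi_n$ with $\|\psi_n\|_2\le1$ and observes

$$O_n=\mathbb E\,\psi_n\big(X,Y,\mathcal J,(S_j)_{j\in\mathcal J}\big)+\sigma\xi_n.\tag{3.2}$$

The $\xi_n$ are independent standard Gaussian vectors. The function $\psi_n$ and the current head may depend arbitrarily on earlier observations and a random seed. This includes noisy population-gradient training with per-rollout clipping, for any architecture, size and optimizer.

The order $\pi$ is uniform and independent of the seed. For networks initialized symmetrically in the tables, our bounds hold for each fixed order, including BAQ's $\pi=\mathrm{id}$ (Appendix A).

**Transfer time.** Fix $0<\varepsilon\le1/2$. The *transfer time* $T$ of a protocol is the least $N$ for which some learner achieves $\min_jA_j\ge1-\varepsilon$ after $N$ updates, with probability at least $1/2$. In asymptotic statements, $K\to\infty$ while $\varepsilon,\sigma,\eta$ and a constant $C\ge5$ remain fixed.

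## 4 MAIN RESULTS

Section 4.1 shows that supervision inside the computation is necessary. Section 4.2 shows that it is sufficient. Section 4.3 combines the two.

### 4.1 Collapse Without a Restricted Readout

Fix positions $1\le a<b\le K$ and put $k=b-a$. Let $W_n$ be the probability that, at update $n$, the set $\mathcal J$ contains a position strictly between $a$ and $b$. Define

$$H_N=\sum_{n<N}W_n^2,\qquad \lambda_k=(M-1)^{1-k}\binom{M+k-2}{k}.$$

The sum $H_N$ is the visit clock of this stretch. Lemma 1 shows that $\lambda_k\le M(k+1)2^{-k}$, and that $\lambda_k\le M(2e/k)^k$ when $M>k$.

**Theorem 1 (The visit clock bounds every learner).** *For every protocol, learner and $N\ge0$,*

$$\Pr\Big(\max_{n\le N,\ j\le a}A_j(n)>u+\lambda_k^{1/4}\Big)\le\sqrt{K(N+1)}\;\lambda_k^{1/4}\exp\!\Big(\frac{H_N+N\sqrt{\lambda_k}}{\sigma^2}\Big).\tag{4.1}$$

The learner receives the correct answer on every task. Even so, answers before the stretch remain at chance until its clock has advanced or exponentially many updates have passed. Under ON, the clock nearly stops after advancing by $O(\log K)$.

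**Corollary 1 (Long-lived collapse).** *Fix $\rho\in(0,1/2]$ and let $3\le M\le K^C$. There is $c>0$ such that, for large $K$, every learner under ON satisfies the following with probability at least $1-e^{-cK}$:*

$$A_{\rm free}(n)\le u+\frac{4\log K}{\eta\rho(n+1)}+e^{-cK}\qquad\text{for all }n\le e^{cK}.$$

Thus the collapse that BAQ derives for a restricted optimum also describes an exponentially long phase of unrestricted training.

### 4.2 How Privileged Labels Internalize the Computation

Consider a head whose layer $j\in\{2,\dots,K\}$ attends to the tables with a probability vector $\alpha_j$. Identify each table with the matrix sending $e_s$ to $e_{F_i(s)}$, and set

$$V_j=\sum_i\alpha_{j,i}F_i,\qquad z_t=V_K\cdots V_{t+1}e_{S_t},\qquad p_t=\operatorname{softmax}(\beta_tz_t)\quad(1\le t<K).\tag{4.2}$$

At position $K$ the head copies $S_K$. The scales lie in $[1,B]$, where

$$B=\log\frac{(M-1)(2-\varepsilon)}{\varepsilon}.$$

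All parameters $\theta=(\alpha,\beta)$ are trained jointly over their convex domain $\Theta$. For weights $\mu_t\in[1/2,1]$, let

$$L(\theta)=\sum_{t<K}\mu_t\ell_t(\theta),\qquad \ell_t=-\mathbb E\log p_t(Y).$$

Call $\theta$ *$\tau$-stationary* if $\langle\nabla L(\theta),\theta-\theta'\rangle\le\tau$ for all $\theta'\in\Theta$.

The next result does not need permutations. Allow arbitrary random maps $F_i:[M]\to[M]$, any prompt distribution, and any sequence $\pi(1),\dots,\pi(K)$. A *word* is a sequence of table indices, acting by composition. Call the task *$\chi$-separated* if, for each $t<K$, any two distinct words of length $K-t$ send $S_t$ to the same state with probability at most $\chi$. The lookup task has $\chi=8K^2/M$ when $M\ge4K$ (Lemma 3).

**Theorem 2 (No spurious stationary points).**

*(i) Landscape. Suppose that the task is $\chi$-separated and*

$$2\tau+\chi+\frac{e^2}{M}\le\Big(\frac{\varepsilon}{48KB^2}\Big)^2.\tag{4.3}$$

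*Then every $\tau$-stationary point of $L$ has $\min_jA_j\ge1-\varepsilon$.*

*(ii) Training. Consider the lookup task with $K^5\le M\le K^C$ and large $K$. Suppose the protocol's weights are known and satisfy $w_j(n)\ge w>0$ for all $n$ and $j<K$. From any initialization, projected gradient descent with gradient accumulation and inverse-visit weights reaches $\min_jA_j\ge1-\varepsilon$ within $K^{O(1)}w^{-2}$ updates, with probability at least $1-1/K$. RELABEL needs no reweighting. The same bounds hold if each expectation in (3.2) is replaced by one sampled rollout.*

The difficulty is that every layer affects all shallower answers. Those answers may be wrong, and their losses could push the layer away from the correct table. The proof shows that stationarity of the scales $\beta_t$ makes this opposing force negligible.

### 4.3 Which Protocols Transfer the Teacher's Advantage

For a protocol whose law of $\mathcal J$ does not change during training, define the *gap length*

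$$\Lambda=\max_{1\le a<b\le K}\ \min\Big\{b-a,\ \log\frac1{\Pr(\mathcal J\cap(a,b)\ne\emptyset)}\Big\},$$

where $\log(1/0)=\infty$. It is large when some long stretch is rarely supervised.

**Theorem 3 (Transfer times).** *Let $K^5\le M\le K^C$. The following hold uniformly over $K^{-2}\le\rho\le1/2$.*

*(i) On-policy collection.*

$$\boxed{\ \log T_{\rm ON}=(2+o(1))\,K\log\frac1{1-\rho}+O(\log K)\ }$$

*In particular, $T_{\rm ON}$ is polynomial in $K$ if and only if $\rho=O(\log K/K)$.*

*(ii) Relabeling. $T_{\rm RELABEL}\le K^{O(1)}$.*

*(iii) No intermediate answer labels. $T_{\rm RETAIN}$ and $T_{\rm PROCESS}$ are at least $K^{(1/2-o(1))K}$.*

*(iv) Every fixed protocol. $\ \tfrac{\log2}{4}\Lambda-O(\log K)\le\log T\le O(\Lambda\log K)$.*

Part (i) gives BAQ's completion probability a computational meaning. Up to lower-order factors, the optimal training time is its inverse square. At $\rho=1/2$, ON needs $4^{(1+o(1))K}$ updates, although it shares its optimum with RELABEL. RETAIN needs superexponentially many, although it shares its prefixes with RELABEL. Efficient transfer needs deep prefixes and privileged labels on the same rollout.

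The obstruction can also be avoided while staying on-policy.

**Corollary 2 (Shortening without collapse).** *Let $K^5\le M\le K^C$ with $K$ large. Train the head (4.2) under ON with $\rho=\varepsilon/K$, as in Theorem 2(ii). Then freeze it and set $\rho=1/2$. With probability at least $1-1/K$, free accuracy is at least $1-\varepsilon$ at every update. After $K^{O(1)}$ updates in total, the student visits at most five positions on average.*

## 5 CONCLUSION AND LIMITATIONS

Privileged early answers teach a student both to stop and to answer correctly when it does. The second skill has to be learned backward from the end of the computation, and the first prevents the student from getting there. Population optima do not show this conflict. It appears in the training time, which ranges from polynomial to superexponential across protocols.

The lower bounds concern noisy, clipped gradients and a head that does not begin with knowledge of the executor's order. They do not cover noiseless updates or weights shared with the executor. Theorem 3(iii) and (iv) use the fact that the head reads the current state and not the whole trace; the ON bounds do not. The matching upper bounds need polynomially many states. We report no language-model experiments.

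# APPENDIX

## A THEORETICAL SETTINGS AND ASSUMPTIONS

**Protocols.** In Theorem 1, a protocol is any deterministic sequence of laws for $\mathcal J$, independent of the task and of $\pi$. The four protocols have this form because the gate loss does not involve the head. The dimension in (3.2) is any fixed finite number.

**Heads that read the trace.** Under ON, enlarge $\mathcal J$ to contain every visited position. Our ON lower bounds use only $W_n\le v_{a+1}(n)$, which remains true. In the proof of Theorem 1, the trace up to position $a$ is a known function of $X$. These bounds therefore also hold for heads that read the whole trace.

**Fixed orders.** Suppose that permuting the table slots is equivalent to permuting parameter coordinates, and that the initialization law and optimizer are invariant under those permutations. An example is a fully connected network with i.i.d. first-layer weights, trained by gradient descent or Adam. Another is a transformer with i.i.d. slot embeddings and no order-dependent mask.

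Clipping and Gaussian noise respect coordinate permutations. The law of the accuracy sequence is then the same for every $\pi$, so a bound averaged over $\pi$ holds for each $\pi$.

## B PROOFS OF THE MAIN THEOREMS

The supporting lemmas are stated and proved in Appendix C.

### B.1 Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $\lambda=\lambda_k$. Condition on the seed and on $\pi(j)$ for $j\notin\{a+1,\dots,b\}$. The remaining order is uniform among $k!$ possibilities, and $\operatorname{avg}_\pi$ denotes the average over them.

For $j\le a$, the state $S_j$ is now a known function of $X$. For $j\ge b$, it is a known function of $(X,S_b)$, and so is $Y$. Let $\mathbb E_\pi$ refer to the true law of $(X,S_b)$. Let $\mathbb E_0$ refer to the law in which $S_b$ is uniform and independent of $X$.

Split (3.2) according to whether $\mathcal J$ meets $(a,b)$. The part in which it does not equals $\mathbb E_\pi\phi_n(X,S_b)$. Here $\|\phi_n\|\le1$, and $\phi_n$ is determined by earlier observations. Hence

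$$O_n=\mathbb E_0\phi_n+\Delta_n^\pi+e_n^\pi+\sigma\xi_n,\qquad \Delta_n^\pi=\mathbb E_\pi\phi_n-\mathbb E_0\phi_n,\qquad\|e_n^\pi\|\le W_n.$$

Let $P_\pi$ be the law of $(O_0,\dots,O_{N-1})$. Let $Q$ be the law obtained by deleting $\Delta_n^\pi$ and $e_n^\pi$ at every update. It does not depend on $\pi$.

Let $\mathcal B_\pi$ be the set of observation sequences for which at least one of the following holds:

- $\|\Delta_n^\pi\|>\lambda^{1/4}$ for some $n<N$;
- $A_j(n)>u+\lambda^{1/4}$ under order $\pi$, for some $n\le N$ and $j\le a$.

Each such accuracy is the $\mathbb E_\pi$-mean of a $[0,1]$-valued function of $(X,S_b)$. Its $\mathbb E_0$-mean is $u$, because $Y$ is then uniform given $X$.

Fix an observation sequence. By Lemma 1 and Markov's inequality, each individual condition holds for at most a fraction $\sqrt\lambda$ of the orders. There are at most $K(N+1)$ conditions, so

$$\operatorname{avg}_\pi Q(\mathcal B_\pi)\le K(N+1)\sqrt\lambda.\tag{B.1}$$

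Define $\widetilde P_\pi$ like $P_\pi$, but replace $\Delta_n^\pi$ by zero whenever its norm exceeds $\lambda^{1/4}$. The two densities agree outside $\mathcal B_\pi$. Therefore $P_\pi(\mathcal B_\pi)=\widetilde P_\pi(\mathcal B_\pi)$.

The likelihood ratio of $\mathcal N(m+d,\sigma^2I)$ to $\mathcal N(m,\sigma^2I)$ has second moment $e^{\|d\|^2/\sigma^2}$. Conditioning successively gives

$$\mathbb E_Q\Big(\frac{d\widetilde P_\pi}{dQ}\Big)^2\le\exp\Big(\sigma^{-2}\sum_{n<N}(W_n+\lambda^{1/4})^2\Big)\le\exp\Big(\frac{2(H_N+N\sqrt\lambda)}{\sigma^2}\Big).$$

By Cauchy–Schwarz,

$$P_\pi(\mathcal B_\pi)\le\sqrt{Q(\mathcal B_\pi)}\,\exp\big((H_N+N\sqrt\lambda)/\sigma^2\big).$$

Average over $\pi$, and apply Jensen's inequality and (B.1). This proves (4.1). ∎

*Proof of Corollary 1.* Take $a=\lfloor K/2\rfloor$ and $b=K$. Then $\lambda_k\le K^{O(1)}2^{-K/2}$. Since $W_n\le v_{a+1}(n)$, Lemma 2 with $\gamma=1/2$ gives

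$$H_N\le\frac{4\log K}{\eta\rho}+N(1-\rho/2)^{2a}.$$

For $N=\lfloor e^{cK}\rfloor$ and small enough $c>0$, the exponential factor in (4.1) is $K^{O(1)}$. The whole bound is then at most $e^{-cK}$.

Outside this event, $A_{\rm free}(n)\le u+\lambda_k^{1/4}+v_{a+1}(n)$. The pointwise bound in Lemma 2 completes the proof, after decreasing $c$ if needed. ∎

### B.2 Theorem 2

*Proof of (i).* Put $\kappa=\varepsilon/2$, $\nu=2\tau+e^2/M$ and $\zeta=\nu+\chi$. Condition (4.3) says

$$\sqrt\zeta\le\frac{\kappa}{24KB^2}.\tag{B.2}$$

All logits lie in $[0,B]$. For every $t$ and $y$, this implies

$$p_t(y)\le1-\kappa,\qquad p_t(y)\le e/M+Bz_t(y).\tag{B.3}$$

The first bound follows from the definition of $B$. For the second, the softmax denominator is at least $M$, which handles $\beta_tz_t(y)\le1$. In the other case $Bz_t(y)>1$.

**Step 1: stationary scales prevent overconfidence.** We claim that

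$$\mathbb E\langle e_Y-p_t,z_t\rangle\ge-\nu\qquad(t<K).\tag{B.4}$$

The left side equals $-\partial\ell_t/\partial\beta_t$. If $\beta_t\ge2$, apply stationarity to the change $\beta_t\mapsto1$. This gives $\partial\ell_t/\partial\beta_t\le2\tau$. If $\beta_t<2$, every coordinate of $p_t$ is at most $e^2/M$. Both cases give (B.4).

**Step 2: no depth strongly opposes correcting a layer.** Let $m_j=\alpha_{j,\pi(j)}$. Fix $j$ with $m=m_j<1$, and fix $t<j$.

Given the task, $z_t$ is the law of the state reached from $S_t$ by a random word with independent letters drawn from $\alpha_{t+1},\dots,\alpha_K$. Write

$$z_t=mz^*+(1-m)z'.$$

In $z^*$ the letter at layer $j$ is set to $\pi(j)$. In $z'$ it is conditioned to differ from $\pi(j)$. Separation gives

$$\mathbb E\,z'(Y)\le\chi,\qquad\mathbb E\langle z^*,z'\rangle\le\chi.\tag{B.5}$$

Define $\Gamma_t=\mathbb E\langle e_Y-p_t,z^*-z'\rangle$. The vector $z_t$ is linear in $\alpha_j$. Stationarity for the change $\alpha_j\mapsto e_{\pi(j)}$ therefore reads

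$$(1-m)\sum_{t<j}\mu_t\beta_t\Gamma_t\le\tau.\tag{B.6}$$

We bound $\Gamma_t$ in two ways. Since $m(z^*-z')=z_t-z'$, equations (B.4) and (B.5) give

$$m\Gamma_t\ge-\nu-\chi=-\zeta.$$

Alternatively, discard the nonnegative terms and use (B.3) and (B.5):

$$\Gamma_t\ge-\chi-\mathbb E\langle p_t,z^*\rangle\ge-\chi-e/M-B(m+\chi)\ge-B(m+2\zeta).$$

Use the first bound when $m\ge\sqrt\zeta$ and the second otherwise. In both cases $\Gamma_t\ge-3B\sqrt\zeta$. By (B.2),

$$\sum_{t<j-1}\mu_t\beta_t\Gamma_t\ge-3KB^2\sqrt\zeta\ge-\kappa/8.\tag{B.7}$$

**Step 3: correctness propagates backward.** Put $\delta=8\tau/\kappa$. By (B.2), $K\delta\le\kappa/(100B)$ and $\chi\le\kappa/100$. We prove $m_j\ge1-\delta$ by induction from $j=K$ down to $j=2$.

Assume the claim for all layers after $j$, and suppose $m_j<1$. At $t=j-1$,

$$z^*(Y)\ge\prod_{l>j}m_l\ge1-K\delta.$$

Equations (B.3) and (B.5) give

$$\Gamma_{j-1}\ge(1-K\delta)-(1-\kappa)-\chi\ge\kappa/2.$$

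Since $\mu_{j-1}\beta_{j-1}\ge1/2$, this and (B.7) make the sum in (B.6) at least $\kappa/8$. Hence $1-m_j\le8\tau/\kappa=\delta$.

**Step 4: the scales are nearly maximal.** We now have $z_t(Y)\ge1-K\delta$ for every task and every $t$. By (B.3),

$$-\partial\ell_t/\partial\beta_t\ge\kappa-K\delta\ge\kappa/2.$$

Stationarity for $\beta_t\mapsto B$ gives $B-\beta_t\le4\tau/\kappa\le1/100$. The logit of $Y$ therefore exceeds every other logit by at least $\beta_t(1-2K\delta)\ge B-0.02$. Consequently,

$$1-p_t(Y)\le(M-1)e^{0.02-B}=\frac{e^{0.02}\kappa}{1-\kappa}\le\varepsilon.\qquad∎$$

*Proof of (ii).* Here $B=O(\log K)$, and Lemma 3 gives $\chi\le8K^{-3}$. Thus (4.3) holds for large $K$ with $\tau=K^{-3}$.

On $\Theta$, each first or second partial derivative of $z_t$ with respect to $\alpha$ is a probability vector or zero. All first and second partial derivatives of $-\log p_t(Y)$ are therefore $O(B^2)$. There are at most $K^2$ parameters. It follows that the diameter of $\Theta$, the maximum of $L$ and the Lipschitz constant of $\nabla L$ are $K^{O(1)}$. So is a uniform bound $R$ on $\sum_t\|\nabla\log p_t(Y)\|$.

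Choose

$$\psi_n=-\frac1R\sum_{t\in\mathcal J,\ t<K}\frac{w}{w_t(n)}\nabla\log p_t(Y).$$

Then $\|\psi_n\|\le1$ and $\mathbb E\psi_n=(w/R)\nabla L$, with all $\mu_t=1$. Under RELABEL, omit the factors $w/w_t(n)$. The mean is then $(\rho/R)\nabla L$, with $\mu_1=1$ and all other $\mu_t=1-\rho\ge1/2$.

Averaging $q$ observations at the same parameters and rescaling estimates $\nabla L$ with mean squared error at most

$$\frac{R^2(1+K^2\sigma^2)}{qw^2}.$$

The term $1$ covers the use of single sampled rollouts. Lemma 4 needs $K^{O(1)}$ gradient estimates, each of accuracy $K^{-O(1)}$. By Markov's inequality and a union bound, $q=K^{O(1)}w^{-2}$ makes all of them accurate with probability at least $1-1/K$. The output is then $\tau$-stationary, and part (i) applies. ∎

### B.3 Theorem 3 and Corollary 2

*Upper bounds in (i) and (ii).* Under ON, Lemma 2 gives $w_j(n)\ge\rho(1-\rho)^K$ for $j<K$. Under RELABEL, $w_j\ge\rho/2$. Apply Theorem 2(ii) and use $\rho\ge K^{-2}$.

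*Lower bound in (i).* Theorem 1 with $N=0$ shows that $T\ge1$ for every protocol. This suffices when $\rho<\log K/K$, since the main term is then $O(\log K)$.

Suppose $\rho\ge\log K/K$. Fix $\gamma\in(0,1/4)$ and set

$$k=\lceil\gamma K\rceil,\quad a=K-k,\quad b=K,\quad\bar c=1-(1-\gamma)\rho,\quad N=\lfloor\bar c^{-2a}\rfloor\le4^K.$$

Lemma 1 gives $\lambda_k\le e^{-(\gamma-o(1))K\log K}$. Lemma 2 gives $H_N\le2K/(\eta\gamma)+1$. The right side of (4.1) is therefore at most

$$\exp\big(O(K)-(\gamma/4-o(1))K\log K\big)=o(1).$$

Since $u+\lambda_k^{1/4}<1-\varepsilon$, we conclude that $T_{\rm ON}>N$. Also $\bar c\le(1-\rho)e^{2\gamma\rho}\le(1-\rho)^{1-2\gamma}$. Hence

$$\log T_{\rm ON}\ge2(1-2\gamma)(1-\gamma-1/K)\,K\log\frac1{1-\rho}.$$

This holds for all sufficiently large $K$, uniformly in $\rho$, and $\gamma$ is arbitrarily small.

*Proof of (iii).* Take $a=1$ and $b=K$. Both protocols have $H_N=0$, and $\lambda_{K-1}\le K^{-(1-o(1))K}$. For fixed $\gamma\in(0,1/2)$ and $N\le K^{(1/2-\gamma)K}$, the right side of (4.1) tends to zero.

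*Proof of (iv).* A pair $(a,b)$ attaining $\Lambda$ has $k\ge\Lambda$ and $W_n\le e^{-\Lambda}$. Thus $\lambda_k\le MK2^{-\Lambda}$. If $\Lambda$ exceeds a sufficiently large multiple of $\log K$, then (4.1) is $o(1)$ for $N=\lfloor2^{\Lambda/4}\rfloor$. Otherwise the claimed lower bound follows from $T\ge1$.

For the upper bound, recover $\pi$ backward. Suppose its values after position $b$ are known, starting with $b=K$.

If $b>\lfloor\Lambda\rfloor+1$, put $a=b-\lfloor\Lambda\rfloor-1$. Since $b-a>\Lambda$, the set $\mathcal J$ meets $(a,b)$ with probability at least $e^{-\Lambda}$. Some $j\in(a,b)$ therefore has $w_j\ge e^{-\Lambda}/K$. If $b\le\lfloor\Lambda\rfloor+1$, take $j=0$. The state $S_0$ is always available in the prompt, so set $w_0=1$.

There are at most $K^{\Lambda+1}$ candidate words for steps $j+1,\dots,b$. For each, query the indicator that $S_j$ is available and that the candidate, followed by the known suffix, maps it to $Y$. The mean is $w_j$ for the correct candidate. By Lemma 3, it is at most $w_j/2$ for every other candidate.

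Averaging $O(K^2e^{2\Lambda}\Lambda\log K)$ observations per candidate identifies the correct one with probability at least $1-K^{-2}$. Set $b=j$ and repeat, at most $K$ times. As $\Lambda\ge1$, the total is $K^{O(\Lambda)}$ updates. Knowing $\pi$ gives a perfect head. ∎

*Proof of Corollary 2.* In the first phase, Lemma 2 gives $v_K\ge(1-\varepsilon/K)^K\ge1-\varepsilon$. The terminal answer is exact, so $A_{\rm free}\ge1-\varepsilon$. Also $w_j\ge\varepsilon/(2K)$, so Theorem 2(ii) finishes in polynomial time.

In the second phase, $A_{\rm free}$ is an average of accuracies that are all at least $1-\varepsilon$. After $n$ further updates, Lemma 2 with $\rho=\gamma=1/2$ bounds the expected number of visited positions by

$$\sum_{j=1}^Kv_j\le\sum_{a\ge0}(3/4)^a+\frac{8K\log K}{\eta(n+1)}.$$

This is at most $5$ once $n\ge8K\log K/\eta$. ∎

## C SUPPORTING LEMMAS

**Lemma 1 (Different orders are nearly orthogonal).** *In the notation of Appendix B.1, every vector-valued $\phi$ satisfies*

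$$\operatorname{avg}_\pi\|\mathbb E_\pi\phi-\mathbb E_0\phi\|^2\le\lambda_k\,\mathbb E_0\|\phi\|^2.$$

*Moreover, $\lambda_k\le M(k+1)2^{-k}$, and $\lambda_k\le M(2e/k)^k$ if $M>k$.*

*Proof.* Let $S_b^\pi$ be the state reached under order $\pi$, and put $D_\pi(X,s)=M\mathbf 1\{s=S_b^\pi\}-1$. Then $\mathbb E_\pi\phi-\mathbb E_0\phi=\mathbb E_0[D_\pi\phi]$. The Gram matrix of these functions is

$$G_{\pi\pi'}=M\Pr(S_b^\pi=S_b^{\pi'})-1.$$

For scalar $\phi$, we have $\sum_\pi(\mathbb E_0[D_\pi\phi])^2\le\|G\|_{\rm op}\mathbb E_0\phi^2$. Summing over coordinates, it suffices to prove $\|G\|_{\rm op}\le k!\,\lambda_k$.

Put $r=M-1$. Let $U(F)$ be the orthogonal matrix of a permutation $F$ acting on the $r$-dimensional space of vectors with sum zero. This representation is real and irreducible over $\mathbb C$. Schur orthogonality (Serre, 1977, §2.2) states that, for uniform $F$,

$$\mathbb E\,U(F)_{xy}U(F)_{x'y'}=\mathbf 1\{x=x',\,y=y'\}/r.\tag{C.1}$$

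Let $U_\pi=U(F_{\pi(b)})\cdots U(F_{\pi(a+1)})$. The state $S_a$ is uniform and independent of the tables. Counting the states on which two permutations agree gives $G_{\pi\pi'}=\mathbb E\operatorname{tr}(U_\pi^\top U_{\pi'})$.

Expand both matrix products. A term of $U_\pi$ corresponds to a walk $x=(x_0,\dots,x_k)\in[r]^{k+1}$, whose $l$th directed edge is labeled $\pi(a+l)$. Every table occurs exactly once in each product. By (C.1), a pair of walks contributes $r^{-k}$ if they assign the same edge to every label, and contributes zero otherwise.

Thus $r^kG_{\pi\pi'}$ counts the walks $x$ whose labeled edges, read in the order $\pi'$, again form a walk from $x_0$ to $x_k$. In particular, all entries of $G$ are nonnegative.

Fix $x$, and let $n_y=\#\{l<k:x_l=y\}$. As in the classical enumeration of Euler tours, a walk from $x_0$ that uses all the labeled edges is determined by the order in which it uses the edges leaving each vertex. At most $\prod_yn_y!$ orders $\pi'$ therefore count $x$.

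Each vector $(n_y)$ arises from $k!/\prod_yn_y!$ choices of $(x_0,\dots,x_{k-1})$. There are $\binom{r+k-1}{k}$ such vectors and $r$ choices of $x_k$. Hence

$$\sum_{\pi'}G_{\pi\pi'}\le r^{1-k}\,k!\binom{r+k-1}{k}=k!\,\lambda_k.$$

The operator norm of a symmetric nonnegative matrix is at most its largest row sum. This proves the first claim.

Finally,

$$\lambda_k=r\prod_{l=1}^k\frac{r+l-1}{rl}.$$

For $r\ge2$, the $l$th factor is at most $(l+1)/(2l)$. For $r\ge k$, it is at most $2/l$. Multiplying, and using $k!\ge(k/e)^k$, gives the two bounds. ∎

**Lemma 2 (The on-policy clock nearly stops).** *Let $\rho\le1/2$, and start (3.1) with all gates in $[1-\rho,\,1-K^{-2}]$. Every gate is nonincreasing and remains at least $1-\rho$. For $0<\gamma<1$, $\bar c=1-(1-\gamma)\rho$ and $a<K$,*

$$v_{a+1}(n)\le\bar c^{\,a}+\frac{2\log K}{\eta\gamma\rho(n+1)},\qquad\sum_{n<N}v_{a+1}(n)^2\le\frac{2\log K}{\eta\gamma\rho}+N\bar c^{\,2a}.$$

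*Proof.* The sigmoid has derivative at most $1/4$. Each update therefore moves a logit toward $\operatorname{logit}(1-\rho)$ without passing it. All logits stay in $[0,2\log K]$.

Call $n$ *early* if $c_i(n)>\bar c$ for some $i\le a$. The early times form an initial interval. If $n$ is early and $i$ is such a gate, its logit decreases by at least $\eta\gamma\rho\,v_{a+1}(m)$ at every update $m\le n$. Therefore

$$(n+1)v_{a+1}(n)\le\sum_{m\le n}v_{a+1}(m)\le\frac{2\log K}{\eta\gamma\rho}.$$

At every other time, $v_{a+1}(n)\le\bar c^{\,a}$. Both claims follow, using $v^2\le v$ at the early times. ∎

**Lemma 3 (Distinct words rarely agree).** *If $M\ge4K$, the lookup task is $(8K^2/M)$-separated.*

*Proof.* Given the tables, $S_t$ is a bijective image of $S_0$. It is therefore uniform and independent of them.

Evaluate two words from $S_t$, revealing table entries only when needed. At most $2K$ entries are revealed. Each is uniform among at least $M-2K$ values, and at most $2K$ states have been seen before it. With probability at least $1-4K^2/(M-2K)\ge1-8K^2/M$, every revealed value is a new state.

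On this event, the revealed transitions form a tree rooted at $S_t$. Each of its vertices is reached by a unique word, so distinct words have distinct endpoints. ∎

The last lemma is a standard fact about projected gradient descent, included for completeness.

**Lemma 4 (Inexact projected descent).** *Let $\Theta$ be compact and convex with diameter $D$. Suppose that $0\le L\le L_0$ and that $\nabla L$ is $L_1$-Lipschitz on $\Theta$. Put $e_0=\tau/(9D)$. Iterate $\theta^+=\Pi_\Theta(\theta-g/L_1)$, where $\|g-\nabla L(\theta)\|\le e_0$, and stop when $L_1\|\theta^+-\theta\|\le4e_0$. The method stops within $1+L_0L_1/(4e_0^2)$ steps, and its final $\theta^+$ is $\tau$-stationary.*

*Proof.* Put $d=\theta^+-\theta$. The projection inequality gives $\langle g+L_1d,\theta^+-\theta'\rangle\le0$ for all $\theta'\in\Theta$. Taking $\theta'=\theta$ and using smoothness,

$$L(\theta^+)-L(\theta)\le e_0\|d\|-L_1\|d\|^2/2.$$

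This is at most $-4e_0^2/L_1$ at every step that does not stop, which bounds the number of steps. At the final step, for every $\theta'\in\Theta$,

$$\langle\nabla L(\theta^+),\theta^+-\theta'\rangle\le D\,\|\nabla L(\theta^+)-g-L_1d\|\le D(e_0+2L_1\|d\|)\le\tau.\qquad∎$$
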